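# Fixed points of compact-valued nonexpansive mappings in superreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that every multivalued nonexpansive self-mapping with nonempty compact values on a nonempty bounded closed convex subset of a superreflexive Banach space has a fixed point. The values need not be convex. This extends Lim's theorem from uniformly convex spaces to all their equivalent renormings. The proof uses Halpern iterations with increasing anchor weights. On the same class of sets, we deduce existence theorems for weakly inward compact-valued nonexpansive mappings and, under convexity and commutation assumptions, for common fixed points. We also obtain solutions of multivalued variational inequalities in Hilbert space whose projected mapping is compact-valued and nonexpansive in some equivalent norm.

**Keywords:** multivalued nonexpansive mapping, superreflexive space, Halpern iteration, fixed point problem, multivalued variational inequality.

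## 1 INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Let $T$ assign to each $x\in C$ a nonempty compact set $T(x)\subset C$, and suppose that $T$ is nonexpansive for the Hausdorff distance. The multivalued fixed point problem, denoted by (MFP), is

$$\text{Find } z\in C \text{ such that } z\in T(z).$$

Its solution set is written $\operatorname{Fix}(T)$. If $X$ is a Hilbert space, $P_C$ is the metric projection, $\lambda>0$ and $T(x)=P_C(x-\lambda F(x))$, then (MFP) is the multivalued variational inequality (MVI):

$$\text{Find } z\in C,\ w\in F(z) \text{ such that } \langle w,x-z\rangle\ge 0\quad \forall x\in C.$$

The algorithm of [1] treats (MVI), together with fixed point constraints, by combining two devices. One is the Halpern iteration [9]. The other, which goes back to Nadler [14], is to select each new value of the operator close to a value already selected. The existence of a solution is a hypothesis in [1]. We show that these two devices can also prove existence, in spaces far more general than Hilbert spaces.

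For bounded $C$, Markin [13] solved (MFP) in Hilbert spaces for compact convex values. Lami Dozo [11] treated compact values on weakly compact convex sets in Opial spaces, and Lim [12] treated compact values in uniformly convex spaces. Later work, including that of Kirk and Massa [10], has mostly required convex values and geometric conditions that control asymptotic centers. Uniformly smooth spaces were reached in this way, for compact convex values, in [5]. Whether the single-valued fixed point property implies the multivalued one is a long-standing problem; see [16] and the survey [6].

For single-valued mappings, Maurey proved that isometries have fixed points in the superreflexive setting (see [7]). A recent preprint of OpenAI [15] establishes the single-valued fixed point property in every reflexive space. That proof composes and averages single-valued resolvents and compares one output with several reference points. A multivalued mapping only allows a value to be selected close to one prescribed value, and we do not see how to transfer that argument.

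Our main result, Theorem 3.6, states that **(MFP) has a solution whenever $X$ is superreflexive and $C$ is bounded**. More generally, one bounded approximate fixed point sequence is enough. To our knowledge the result is new in each of the following cases:

- arbitrary equivalent norms on a Hilbert space, even for convex values;
- uniformly nonsquare spaces, even for convex values;
- uniformly smooth spaces, for nonconvex values.

The single-valued case for bounded $C$ is already contained in [15]. Our proof does not use that result.

The idea is as follows. For each anchor weight $\alpha$, there is a compact convex set that attracts all Halpern iterations with weights at least $\alpha$. Running these iterations with rapidly increasing weights produces a Lipschitz path of approximate fixed points. Superreflexivity makes this path nearly affine at some scale. Since the distance to a convex set is a convex function, the asymptotic radius must then decrease along the path.

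Using superreflexivity against persistent bending is in the spirit of Maurey's argument. Approximate fixed points are also compared with compact sets in [15]. Lemma 2.4 below is a discrete form of the known affine approximation property of Lipschitz curves [2].

Section 2 collects the tools. Section 3 describes the iteration and proves the theorem and its corollaries.

## 2 PRELIMINARIES

We write $\mathcal K(A)$ for the family of nonempty compact subsets of $A\subset X$, and $d(x,A)=\inf_{a\in A}\|x-a\|$. The Hausdorff distance is

$$\rho(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}.$$

**Definition 2.1.** A mapping $T:C\to\mathcal K(X)$ is

(i) *nonexpansive* if $\rho(T(x),T(y))\le\|x-y\|$ for all $x,y\in C$;

(ii) *weakly inward* if, for each $x\in C$, the set $T(x)$ lies in the closure of the convex set $I_C(x)=\{x+\lambda(y-x):\lambda\ge1,\ y\in C\}$.

Since the values are compact, (i) is equivalent to

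$$\forall x,y\in C\ \ \forall u\in T(x)\ \ \exists v\in T(y):\quad \|u-v\|\le\|x-y\|. \tag{1}$$

**Definition 2.2.** The space $X$ is *superreflexive* if it admits an equivalent uniformly convex norm.

By Enflo's theorem [8], this agrees with the usual definition. Uniformly smooth spaces and uniformly nonsquare spaces are superreflexive. We denote the auxiliary uniformly convex norm by $|\cdot|$ and scale it so that $|x|\le\|x\|$. Nonexpansiveness always refers to the original norm $\|\cdot\|$.

**Lemma 2.3.** *Let $X$ be superreflexive, and set*

$$G(a,b)=\tfrac12|a|^2+\tfrac12|b|^2-\big|\tfrac{a+b}2\big|^2 .$$

*For each $\eta>0$ there is $\kappa>0$ such that $\|a-b\|\le\eta+\kappa G(a,b)$ whenever $\|a\|,\|b\|\le1$.*

*Proof.* We have $G\ge0$. The square of a uniformly convex norm is uniformly convex on bounded sets [17, Theorem 2]. Hence there is $\gamma>0$ such that $G(a,b)\ge\gamma$ whenever $\|a\|,\|b\|\le1$ and $\|a-b\|\ge\eta$. Take $\kappa=2/\gamma$. ∎

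**Lemma 2.4.** *Let $X$ be superreflexive and let $B\ge2$ be an integer. There is an integer $N$ with the following property. If $p^0,\dots,p^N\in X$ satisfy $\|p^{k+1}-p^k\|\le\sigma$ for all $k<N$, then there are integers $m\ge1$ and $J\ge B$ such that $N=mJ$ and*

$$\sum_{i=1}^{J-1}\big\|p^{(i-1)m}-2p^{im}+p^{(i+1)m}\big\|\le\frac{5N\sigma}{B}. \tag{2}$$

*Proof.* We may assume $\sigma=1$. Take $\kappa$ from Lemma 2.3 for $\eta=1/B$. Choose an integer $L\ge\kappa B$ and put $N=B^L$. For $0\le\ell\le L$, let $m_\ell=B^{L-\ell}$ and

$$v_{\ell,i}=\frac{p^{im_\ell}-p^{(i-1)m_\ell}}{m_\ell}\quad(1\le i\le B^\ell),\qquad E_\ell=B^{-\ell}\sum_i|v_{\ell,i}|^2 .$$

Then $\|v_{\ell,i}\|\le1$ and $0\le E_\ell\le1$. So some $\ell\in\{1,\dots,L\}$ satisfies $E_\ell-E_{\ell-1}\le1/L$. Put

$$m=m_\ell,\qquad J=B^\ell,\qquad v_i=v_{\ell,i},\qquad w_i=v_{\ell-1,\lceil i/B\rceil}.$$

Split $\{1,\dots,J\}$ into consecutive groups of $B$ indices. On each group, $w_i$ is constant and equals the mean of the $v_i$. Convexity gives $\sum_i|(v_i+w_i)/2|^2\ge\sum_i|w_i|^2$, and therefore

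$$\sum_{i=1}^JG(v_i,w_i)\le\frac J2(E_\ell-E_{\ell-1})\le\frac J{2L}.$$

By Lemma 2.3,

$$\sum_{i=1}^J\|v_i-w_i\|\le \frac JB+\frac{\kappa J}{2L}\le\frac{3J}{2B}.$$

Fewer than $J/B$ indices have $w_{i+1}\ne w_i$. Hence

$$\sum_{i=1}^{J-1}\|v_{i+1}-v_i\|\le2\sum_{i=1}^J\|v_i-w_i\|+\frac{2J}B\le\frac{5J}B .$$

Multiplying by $m$ gives (2). ∎

The next two known results are needed only for the corollaries.

**Lemma 2.5** (Ekeland's variational principle). *Let $(\Gamma,\varrho)$ be a complete metric space, let $\psi:\Gamma\to[0,\infty)$ be continuous, and let $\theta>0$ and $w_0\in\Gamma$. There is $w\in\Gamma$ such that $\theta\varrho(w,w_0)\le\psi(w_0)$ and $\psi(w')+\theta\varrho(w',w)>\psi(w)$ for all $w'\ne w$.*

**Lemma 2.6** ([4], Theorem 1). *Let $A$ be a nonempty weakly compact convex subset of a Banach space. Suppose that every single-valued nonexpansive self-mapping of every nonempty closed convex subset of $A$ has a fixed point. Then every commuting family of nonexpansive self-mappings of $A$ has a common fixed point.*

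## 3 HALPERN ITERATION WITH INCREASING WEIGHTS

Through Theorem 3.6 we work under the following conditions.

**A1.** $X$ is superreflexive, and $C\subset X$ is nonempty, closed and convex.

**A2.** $T:C\to\mathcal K(C)$ is nonexpansive.

**A3.** There is a bounded sequence $\{x_n\}\subset C$ with $d(x_n,T(x_n))\to0$.

Write $\varphi(x)=d(x,T(x))$. By A2,

$$\varphi(y)\le\varphi(x)+2\|x-y\|\qquad\forall x,y\in C. \tag{3}$$

If $C$ is bounded, A3 follows from A2. Indeed, fix $c\in C$ and $\alpha\in(0,1)$. Nadler's theorem [14] says that a contraction with nonempty closed bounded values on a complete metric space has a fixed point. It gives $x\in\alpha c+(1-\alpha)T(x)$, and then $\varphi(x)\le\alpha\operatorname{diam}C$.

The basic operation is a finite run of the following iteration.

**Algorithm 3.1.** The data are a starting point $x\in C$, an anchor $c\in C$, a number $s\in(0,1)$ and an integer $M\ge1$. Put $\alpha=s/M$.

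*Step 1.* Set $x^0=x$ and take $u^0\in T(x^0)$ with $\|u^0-x^0\|=\varphi(x)$.

*Step 2.* For $i=0,\dots,M-1$, compute

$$x^{i+1}=\alpha c+(1-\alpha)u^i,$$

and use (1) to select $u^{i+1}\in T(x^{i+1})$ with $\|u^{i+1}-u^i\|\le\|x^{i+1}-x^i\|$.

*Step 3.* Return $y=x^M$.

In Lemmas 3.1–3.5, the anchor $c\in C$ is arbitrary but fixed.

**Lemma 3.1.** *There are compact convex sets $K_\alpha\subset C$, $0<\alpha<1$, each containing $c$, such that for $0<\alpha\le\beta<1$:*

(i) $K_\beta\subset K_\alpha$;

(ii) *for all $x\in C$ and $u\in T(x)$,*

$$d\big(\beta c+(1-\beta)u,\,K_\alpha\big)\le(1-\beta)\,d(x,K_\alpha).$$

*Proof.* The nonempty compact convex subsets of $C$ form a complete metric space under $\rho$. For such a set $K$, the set $T(K)=\bigcup_{x\in K}T(x)$ is compact. To see this, note that if $u_n\in T(x_n)$ and $x_n\to x$, then $d(u_n,T(x))\to0$, so a subsequence of $\{u_n\}$ converges to a point of $T(x)$.

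By Mazur's theorem,

$$\Phi_\alpha(K)=\overline{\operatorname{conv}}\Big(\{c\}\cup\big(\alpha c+(1-\alpha)T(K)\big)\Big)$$

is a compact convex subset of $C$. By (1), $\rho(T(K),T(K'))\le\rho(K,K')$. Adjoining a common point and taking closed convex hulls do not increase $\rho$. Thus $\Phi_\alpha$ is a contraction with constant $1-\alpha$. Let $K_\alpha$ be its unique fixed point. It contains $c$.

For $\beta\ge\alpha$, the point $\beta c+(1-\beta)v$ lies on the segment from $c$ to $\alpha c+(1-\alpha)v$. Hence

$$\beta c+(1-\beta)T(K_\alpha)\subset K_\alpha. \tag{4}$$

All iterates $\Phi_\beta^j(K_\alpha)$ therefore lie in $K_\alpha$. They converge to $K_\beta$, which proves (i).

For (ii), take $y\in K_\alpha$ nearest to $x$, and take $v\in T(y)$ with $\|u-v\|\le\|x-y\|$. By (4), the point $\beta c+(1-\beta)v$ belongs to $K_\alpha$, and the estimate follows. ∎

**Lemma 3.2.** *The output $y$ of Algorithm 3.1 satisfies*

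(i) $\|y-x\|\le M\varphi(x)+s\|x-c\|$;

(ii) $(1-\alpha)\varphi(y)\le\varphi(x)+\alpha\|x-c\|+\alpha\|y-c\|$;

(iii) $d(y,K_\gamma)\le e^{-s}d(x,K_\gamma)$ *for every* $\gamma\in(0,\alpha]$.

*Proof.* Define one further point $x^{M+1}=\alpha c+(1-\alpha)u^M$. We have

$$\|x^1-x^0\|\le\delta:=\varphi(x)+\alpha\|x-c\|.$$

For $1\le i\le M$, Step 2 gives

$$\|x^{i+1}-x^i\|=(1-\alpha)\|u^i-u^{i-1}\|\le\|x^i-x^{i-1}\|.$$

So every step has length at most $\delta$, and (i) follows. The identity

$$(1-\alpha)(u^M-x^M)=(x^{M+1}-x^M)+\alpha(x^M-c)$$

gives (ii). For (iii), apply Lemma 3.1(ii) $M$ times and use $(1-s/M)^M\le e^{-s}$. ∎

We now apply the algorithm to each term of a sequence. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The symbol $\lim_{\mathcal U}$ denotes the limit in $n$ along $\mathcal U$, and "for most $n$" means "for all $n$ in some member of $\mathcal U$".

Call a sequence $\mathbf x=\{x_n\}\subset C$ *admissible* if

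$$\lim_{\mathcal U}\|x_n\|<\infty\qquad\text{and}\qquad\lim_{\mathcal U}\varphi(x_n)=0.$$

Identifying points with constant sequences, put

$$D(\mathbf x,\mathbf y)=\lim_{\mathcal U}\|x_n-y_n\|,\qquad r(\mathbf x)=\inf_{0<\alpha<1}\ \lim_{\mathcal U}d(x_n,K_\alpha).$$

The function $D$ satisfies the triangle inequality.

Suppose that $\alpha_n\in(0,1)$ and $\lim_{\mathcal U}\alpha_n=0$. For each fixed $\alpha$, Lemma 3.1(i) gives $K_\alpha\subset K_{\alpha_n}$ for most $n$. Since also $c\in K_\alpha$, we obtain

$$\lim_{\mathcal U}d(x_n,K_{\alpha_n})\le r(\mathbf x)\le D(\mathbf x,c). \tag{5}$$

The first inequality becomes an equality when $\alpha_n$ tends to zero slowly enough.

**Lemma 3.3.** *Let $\mathbf x$ be admissible, let $s\in(0,1)$, and let $\gamma_n\ge0$ satisfy $\lim_{\mathcal U}\gamma_n=0$. There are positive integers $M_n$ such that the weights $\alpha_n=s/M_n$ satisfy $\alpha_n\ge\gamma_n$ for most $n$, and*

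$$\lim_{\mathcal U}\alpha_n=0,\qquad \lim_{\mathcal U}M_n\varphi(x_n)=0,\qquad \lim_{\mathcal U}d(x_n,K_{\alpha_n})=r(\mathbf x).$$

*Proof.* For each integer $M\ge1$, the set

$$A_M=\Big\{n\ge M:\ \gamma_n\le \frac sM,\ \ \varphi(x_n)\le \frac1{M^{2}},\ \ d(x_n,K_{s/M})\ge r(\mathbf x)-\frac1M\Big\}$$

belongs to $\mathcal U$. Let $M_n$ be the largest $M$ with $n\in A_M$, and put $M_n=1$ if there is none.

Since $M_n\ge M$ on $A_M$, we have $\lim_{\mathcal U}M_n=\infty$. Moreover, $n\in A_{M_n}$ for most $n$. The conclusions follow from the definition of $A_{M_n}$ and from (5). ∎

The next lemma is the central step of the proof.

**Lemma 3.4.** *Let $\mathbf x$ be admissible and let $R=D(\mathbf x,c)$. Let $t\in(0,1)$, let $N\ge1$ be an integer, and put $s=t/N$. There are admissible sequences $\mathbf p^0=\mathbf x,\mathbf p^1,\dots,\mathbf p^N$ such that*

$$D(\mathbf p^{k+1},\mathbf p^k)\le se^tR\qquad(0\le k<N), \tag{6}$$

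*and, whenever $1\le m\le k\le N-m$,*

$$(2-e^{-ms})\,r(\mathbf p^k)\le r(\mathbf p^{k-m})+\lim_{\mathcal U}\big\|p_n^{k-m}-2p_n^k+p_n^{k+m}\big\|. \tag{7}$$

*Proof.* Put $\alpha_{-1,n}=0$. Suppose that the admissible sequence $\mathbf p^k$ and the weights $\alpha_{k-1,n}$ have been constructed, with $k<N$. Apply Lemma 3.3 to $\mathbf p^k$ with $\gamma_n=\alpha_{k-1,n}$. This gives integers $M_{k,n}$ and weights $\alpha_{k,n}=s/M_{k,n}$. Let $p_n^{k+1}$ be the output of Algorithm 3.1 for the data $(p_n^k,c,s,M_{k,n})$.

By Lemma 3.2(i),

$$D(\mathbf p^{k+1},\mathbf p^k)\le sD(\mathbf p^k,c).$$

Lemma 3.2(ii) then shows that $\mathbf p^{k+1}$ is admissible. By induction,

$$D(\mathbf p^k,c)\le(1+s)^kR\le e^tR,$$

which proves (6).

Now fix $k$ and $m$ as in (7), and define

$$h(\mathbf y)=\lim_{\mathcal U}d(y_n,K_{\alpha_{k,n}}).$$

By the choice of $\alpha_{k,n}$ and by (5),

$$h(\mathbf p^k)=r(\mathbf p^k),\qquad h(\mathbf p^{k-m})\le r(\mathbf p^{k-m}). \tag{8}$$

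For most $n$, we have $\alpha_{k,n}\le\alpha_{k+1,n}\le\dots\le\alpha_{k+m-1,n}$. So Lemma 3.2(iii) applies with $\gamma=\alpha_{k,n}$ to each of the $m$ runs leading from $p_n^k$ to $p_n^{k+m}$. It gives

$$h(\mathbf p^{k+m})\le e^{-ms}r(\mathbf p^k). \tag{9}$$

The distance to a convex set is convex and $1$-Lipschitz. Comparing $p_n^k$ with the midpoint of $p_n^{k-m}$ and $p_n^{k+m}$, we get

$$2h(\mathbf p^k)\le h(\mathbf p^{k-m})+h(\mathbf p^{k+m})+\lim_{\mathcal U}\big\|p_n^{k-m}-2p_n^k+p_n^{k+m}\big\|.$$

Substituting (8) and (9) yields (7). ∎

**Lemma 3.5.** *Let $t\in(0,1)$ and $q\in(e^{-t},1)$. For every admissible $\mathbf x$, there are an admissible $\mathbf y$ and a point $c'\in C$ such that*

$$D(\mathbf y,\mathbf x)\le te^tD(\mathbf x,c),\qquad D(\mathbf y,c')\le qD(\mathbf x,c).$$

*Proof.* Put $R=D(\mathbf x,c)$. If $R=0$, take $\mathbf y=\mathbf x$ and $c'=c$. Assume $R>0$.

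Since $(2-e^{-t/J})^{J-1}\to e^t$ as $J\to\infty$, there is an integer $B\ge2$ such that

$$(2-e^{-t/J})^{-(J-1)}+\frac{10te^t}{B}<q\qquad\forall J\ge B. \tag{10}$$

Take $N$ from Lemma 2.4 for this $B$. Then take $\mathbf p^0,\dots,\mathbf p^N$ from Lemma 3.4, with $s=t/N$.

By (6), for most $n$ the points $p_n^0,\dots,p_n^N$ satisfy the hypothesis of Lemma 2.4 with $\sigma=2se^tR$. There are only finitely many factorizations $N=mJ$. Hence one of them, with $J\ge B$, satisfies (2) for most $n$. For this factorization, put

$$\Delta_i=\lim_{\mathcal U}\big\|p_n^{(i-1)m}-2p_n^{im}+p_n^{(i+1)m}\big\|.$$

Then

$$\sum_{i=1}^{J-1}\Delta_i\le\frac{10te^tR}{B}.$$

Let $\mu=2-e^{-t/J}>1$. Since $ms=t/J$, inequality (7) with $k=im$ gives

$$r(\mathbf p^{im})\le\mu^{-1}r(\mathbf p^{(i-1)m})+\Delta_i\qquad(1\le i\le J-1).$$

Set $\mathbf y=\mathbf p^{(J-1)m}$. Iterating the last inequality and using (5) and (10), we obtain

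$$r(\mathbf y)\le\mu^{-(J-1)}R+\sum_{i=1}^{J-1}\Delta_i<qR.$$

Thus $\lim_{\mathcal U}d(y_n,K_\alpha)<qR$ for some fixed $\alpha\in(0,1)$. Choose $a_n\in K_\alpha$ nearest to $y_n$. Since $K_\alpha$ is compact, $a_n$ converges in norm along $\mathcal U$ to some $c'\in K_\alpha$. Then $D(\mathbf y,c')<qR$.

Finally, (6) gives $D(\mathbf y,\mathbf x)\le Nse^tR=te^tR$. ∎

**Theorem 3.6.** *Let $C$ be a nonempty closed convex subset of a superreflexive Banach space, and let $T:C\to\mathcal K(C)$ be nonexpansive. If $C$ is bounded, or more generally if A3 holds, then $T$ has a fixed point. Moreover, every bounded sequence $\{x_n\}\subset C$ with $d(x_n,T(x_n))\to0$ satisfies*

$$\inf_{z\in\operatorname{Fix}(T)}\ \liminf_{n\to\infty}\|x_n-z\|=\inf_{c\in C}\ \liminf_{n\to\infty}\|x_n-c\|. \tag{11}$$

*Proof.* Let $\mathbf x^0=\{x_n\}$ be such a sequence and let $c_0\in C$. Choose the free ultrafilter $\mathcal U$ so that

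$$R:=D(\mathbf x^0,c_0)=\liminf_{n\to\infty}\|x_n-c_0\|.$$

Fix $t\in(0,1)$ and $q\in(e^{-t},1)$. Apply Lemma 3.5 repeatedly, each time using the new point $c'$ as the anchor. This gives admissible sequences $\mathbf x^j$ and points $c_j\in C$ such that

$$D(\mathbf x^j,c_j)\le q^jR,\qquad D(\mathbf x^{j+1},\mathbf x^j)\le te^tq^jR\qquad(j\ge0).$$

By the triangle inequality,

$$\|c_{j+1}-c_j\|\le(2+te^t)q^jR.$$

So $\{c_j\}$ converges in norm to some $z\in C$.

Since $\mathbf x^j$ is admissible, (3) gives $\varphi(c_j)\le2D(\mathbf x^j,c_j)\le2q^jR$. Using (3) once more, we get $\varphi(z)=0$. As $T(z)$ is closed, $z\in T(z)$.

For every $j$, we also have

$$D(\mathbf x^0,z)\le\sum_{i<j}te^tq^iR+q^jR+\|c_j-z\|.$$

Letting $j\to\infty$ gives

$$\liminf_{n\to\infty}\|x_n-z\|\le D(\mathbf x^0,z)\le\frac{te^t}{1-q}\,R.$$

The factor $te^t/(1-q)$ tends to $1$ when first $q\downarrow e^{-t}$ and then $t\downarrow0$. Hence the left side of (11) is at most $R$. Since $c_0$ was arbitrary and $\operatorname{Fix}(T)\subset C$, equality (11) follows. ∎

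The first corollary removes the self-mapping condition. For uniformly convex spaces it is known; see [18].

**Corollary 3.7.** *Let $C$ be a nonempty bounded closed convex subset of a superreflexive space $X$. Every weakly inward nonexpansive mapping $T:C\to\mathcal K(X)$ has a fixed point.*

*Proof.* For $y\in C$, put

$$T_y(x)=\tfrac34y+\tfrac14T(x),\qquad Q(y)=\{x\in C:x\in T_y(x)\}.$$

The mapping $T_y$ is weakly inward and is a contraction with constant $1/4$. We claim that $Q(y)\ne\emptyset$ and

$$d(x_0,Q(y))\le\tfrac43\|u_0-x_0\|\qquad\forall x_0\in C,\ u_0\in T_y(x_0). \tag{12}$$

Fix $\theta\in(0,3/4)$. The graph of $T_y$ is complete for the metric $\max\{\|x-x'\|,\|u-u'\|\}$. Apply Lemma 2.5 to $\psi(x,u)=\|u-x\|$, starting at $(x_0,u_0)$, and let $(x,u)$ be the resulting point.

Suppose that $a=\|u-x\|>0$, and let $\varepsilon\in(0,1/2)$. Weak inwardness gives $x'\in C$ and $\tau\in(0,1]$ such that

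$$\|x'-x-\tau(u-x)\|\le\varepsilon\tau a.$$

In particular, $0<\|x'-x\|\le(1+\varepsilon)\tau a$. Take $u'\in T_y(x')$ with $\|u'-u\|\le\frac14\|x'-x\|$. Then

$$\|u'-x'\|\le(1-\tau)a+\varepsilon\tau a+\frac{1+\varepsilon}4\tau a\le a-\frac{3-5\varepsilon}{4+4\varepsilon}\|x'-x\|.$$

For small $\varepsilon$, the last coefficient exceeds $\theta$, which contradicts the choice of $(x,u)$. Thus $x\in Q(y)$ and $\theta\|x-x_0\|\le\|u_0-x_0\|$. Letting $\theta\uparrow3/4$ proves (12).

The set $Q(y)$ is closed and bounded, and $Q(y)\subset T_y(Q(y))$. If it contains a finite $b$-net $E$, then it lies within distance $b/4$ of the compact set $T_y(E)$. It is therefore covered by finitely many balls of radius $b/3$, and so contains a finite $(2b/3)$-net. Repeating this argument shows that $Q(y)$ is totally bounded, hence compact.

If $x\in Q(y)$ and $y'\in C$, then $x+\frac34(y'-y)\in T_{y'}(x)$. By (12), $d(x,Q(y'))\le\|y-y'\|$. So $Q:C\to\mathcal K(C)$ is nonexpansive. Theorem 3.6 gives $z\in Q(z)$, which means $z\in T(z)$. ∎

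Next we add fixed point constraints of the kind considered in [1], for commuting nonexpansive mappings.

**Corollary 3.8.** *Let $C$ be a nonempty bounded closed convex subset of a superreflexive space. Let $S_j:C\to C$, $j\in\mathcal J$, be commuting nonexpansive mappings. Let $T:C\to\mathcal K(C)$ be nonexpansive with convex values, and suppose that $S_j(T(x))\subset T(S_jx)$ for all $x$ and $j$. Then*

$$\bigcap_{j\in\mathcal J}\operatorname{Fix}(S_j)\cap\operatorname{Fix}(T)\ne\emptyset.$$

*Proof.* We use Bruck's retraction argument [3, 4]. Put $\Omega=\bigcap_j\operatorname{Fix}(S_j)$. Call a closed convex subset of $C$ *invariant* if every $S_j$ maps it into itself. Let $\mathcal N$ consist of the nonexpansive mappings $C\to C$ that map each invariant set into itself. The family $\mathcal N$ is convex, is closed under composition, and contains the identity and all $S_j$. It is compact in the topology of pointwise weak convergence, and its members fix every point of $\Omega$.

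For $f\in\mathcal N$, the set

$$\mathcal N_f=\{g\in\mathcal N:\|gx-gy\|\le\|fx-fy\|\ \ \forall x,y\in C\}$$

is nonempty and compact, and $g\in\mathcal N_f$ implies $\mathcal N_g\subset\mathcal N_f$. By Zorn's lemma, some $\mathcal N_P$ is minimal under inclusion. For $f\in\mathcal N$ we have $fP\in\mathcal N_P$, so minimality gives $P\in\mathcal N_{fP}$.

Fix $x\in C$. The set $\{fPx:f\in\mathcal N\}$ is weakly compact, convex and invariant. By Theorem 3.6 and Lemma 2.6, it contains a point $y=fPx\in\Omega$. Then

$$\|Px-y\|=\|Px-Py\|\le\|fPx-fPy\|=0.$$

Hence $P(C)\subset\Omega$.

The mapping $x\mapsto P(T(x))$ is nonexpansive with compact values. Theorem 3.6 gives $z\in P(T(z))\subset\Omega$. Since $S_j(T(z))\subset T(S_jz)=T(z)$, the set $T(z)$ is invariant. Therefore $z\in P(T(z))\subset T(z)$. ∎

Finally, we return to Problem (MVI).

**Corollary 3.9.** *Let $C$ be a nonempty bounded closed convex subset of a Hilbert space $H$, and let $F:C\to\mathcal K(H)$. Suppose that, for some $\lambda>0$, the mapping $x\mapsto P_C(x-\lambda F(x))$ is nonexpansive in some equivalent norm on $H$. Then (MVI) has a solution.*

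*Proof.* The renormed space is superreflexive, and the mapping has compact values. By Theorem 3.6, $z=P_C(z-\lambda w)$ for some $z\in C$ and $w\in F(z)$. This is equivalent to $\langle w,x-z\rangle\ge0$ for all $x\in C$. ∎

For example, let $C$ be an order interval in $L^2(0,1)$. Then $P_C$ is a pointwise truncation, so it is nonexpansive in every equivalent lattice norm. It therefore suffices that $I-\lambda F$ be compact-valued and nonexpansive in one such norm. Neither pseudomonotonicity nor weak continuity of $F$ is assumed.

## 4 CONCLUSIONS

Compact-valued nonexpansive self-mappings of nonempty bounded closed convex sets have fixed points in every superreflexive Banach space. Convexity of the values and normal structure are not needed.

The argument proves existence. It does not assert that a single Halpern sequence converges. Compactness of the values is used to build the attracting sets of Lemma 3.1, and superreflexivity enters the proof of Theorem 3.6 only through Lemma 2.4. We have not settled the compact-valued problem in arbitrary reflexive spaces, nor the multivalued version of Kirk's normal structure theorem outside superreflexive spaces.
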